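# STABLE APPROXIMATE NORMAL SOLUTIONS OF LINEAR PROGRAMS BY WIDTH-INDEPENDENT RELAXATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a system $Ax\le b$, $x\ge0$ with coefficients of arbitrary sign, and let $N$ count its nonzeros, rows and columns. We measure the violation of each inequality relative to the magnitude of its own terms. Let $\varepsilon$ be a relative tolerance and $\sigma$ an absolute tolerance, at most a small multiple of $\varepsilon/N$. Put $L=\ln(1/\sigma)$ and suppose that the coefficients are bounded by $1/\sigma$.

Minimizing one explicit convex function gives a point whose error, up to the tolerance $\sigma$, is within $\varepsilon$ of the least error of any point bounded by $1/\sigma$. If the system has solutions in that range, the 2-norm of the point is at most $\sigma$ plus any fixed factor greater than one times their least norm. A relaxation method computes the point in $O(N\varepsilon^{-2}L^4)$ real operations. A relative change $\delta$ in every coefficient changes the logarithms of its components by $O(\delta L/\varepsilon)$ in root mean square. For $\sigma\le(\varepsilon/18)^2$ this order is optimal among all rules of the same accuracy. No condition number, consistency assumption or constraint qualification enters the bounds on work and stability. The results apply to the optimality conditions of a linear program, solvable or not.

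AMS Subject Classifications: 90C05, 90C06, 90C31, 65K05, 15A39

Key Words: Linear programming, linear inequalities, least norm solution, componentwise backward error, stability, relaxation methods

## 1. Introduction

The *normal solution* of a consistent system

$$Ax\le b,\qquad x\ge 0 \tag{1.1}$$

is its solution of least 2-norm. Mangasarian [14] proposed normal solutions for three purposes: to solve very large sparse linear programs by relaxation, to give meaning to unsolvable programs, and to obtain a stable answer in the spirit of Tikhonov and Arsenin [21].

Conditioning limits the first and third of these aims. The rate of successive overrelaxation (SOR) depends on an error bound constant of the problem, and the normal solution can jump under arbitrarily small changes of $A$ (Section 5). We show that both obstacles disappear if each inequality may be violated by a small fraction of its own terms. For data and comparison points bounded by $1/\sigma$ we obtain a single approximate solution which has:

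(i) Nearly least error whether or not (1.1) is consistent, and nearly least norm if it is.

(ii) A Lipschitz dependence on all of the data, in root mean square, with a constant of optimal order when $\sigma$ is small.

(iii) A relaxation algorithm whose work is linear in the number of nonzeros, apart from a factor $\varepsilon^{-2}\ln^4(1/\sigma)$.

To define the error, split $A=A^+-A^-$ and $b=b^+-b^-$ into positive and negative parts. For $x\ge0$ and $\sigma\ge0$ put

$$E_\sigma(x):=\inf\{s\ge0\mid A^+x+b^-\le e^{s}(A^-x+b^++\sigma\mathbf 1)\}. \tag{1.2}$$

Then $E_0(x)\le s$ if and only if $x$ solves a system obtained by multiplying each coefficient of (1.1) by a factor in $[e^{-s/2},e^{s/2}]$. Thus $E_0$ is the analogue for inequalities of the componentwise backward error of Oettli and Prager [16]. It respects sparsity and does not depend on the units of rows or variables. Since $\lambda\le e^s\mu$ is equivalent to $\lambda-\mu\le\tanh(s/2)(\lambda+\mu)$, we have

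$$E_\sigma(x)\le s\ \Longrightarrow\ Ax-b\le \tfrac s2\,(|A|x+|b|)+2\sigma\mathbf 1. \tag{1.3}$$

The tolerance $\sigma$ plays the part of an underflow threshold, and only its logarithm will appear in our bounds. A small $E_\sigma(x)$ may say little when $x$ is needlessly large, which is why the least norm property in (i) matters.

Earlier iterative methods fall into two groups. For general signs, the linear rates of SOR [13] and of restarted primal-dual methods [2] depend on error bound constants. Methods such as [17,20] avoid these constants, but their work is polynomial in the width, the ratio of the largest possible size of a row's terms to the residual allowed in that row. To guarantee (1.3) by a direct application one must allow for rows whose terms turn out to be as small as $\sigma$. The work bound is then polynomial in $1/\sigma$.

The second group removes the polynomial dependence on width, but requires the coefficients within each row to have one sign. It includes the packing and covering algorithms of [12,1] and Young's algorithm [23] for mixed packing and covering, whose work is $N\varepsilon^{-2}$ times a logarithmic factor. See [5] for recent work on positive programs. For such systems $E_0$ is the usual multiplicative error. Our method has Young's dependence on $N$ and $\varepsilon$, with more logarithmic factors, and needs no sign restriction. We know of no earlier bound of this kind for general systems. Methods with logarithmic dependence on $\varepsilon$ are, to our knowledge, not nearly linear in $N$ even for general sparse equations [10].

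Classical stability estimates either keep $A$ fixed [15] or require regularity [19] and deteriorate near ill-posed problems [18]. Stability after random perturbation is studied in [8]. Closest to our point of view are the trade-offs between accuracy and Lipschitz constant for soft maxima [7] and for particular graph problems [11]. Here the system is arbitrary and all of its nonzero coefficients vary.

The paper is arranged as follows. Section 2 introduces a convex function for homogeneous systems of the type found in von Neumann's growth model [22]. Theorem 2.3 bounds the sensitivity of its minimizer and Theorem 2.5 bounds the work of minimizing it. Several ingredients are borrowed. The logarithmic term goes back to Eisenberg and Gale [6] and Karmarkar [9], and was combined with high powers of packing constraints in [4]. Delayed updating is used in [23]. Charging the work of a step to the degree of a variable is familiar from value iteration for games [3]. What we add is a convex quotient that handles both signs within a row, together with an exponent slightly below one in its denominator. This exponent gives each variable a curvature proportional to the load upon it.

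Section 3 applies this function to (1.1) and proves the principal results, Theorems 3.2, 3.3 and 3.5. Section 4 treats linear programs, and Section 5 proves the lower bound on the stability constant.

As for notation, $A$ is $m\times n$ with rows $A_i$, and $N$ is $m+n$ plus the number of nonzeros of $A$. The scalar product is written $xy$, and $\mathbf 1$ is a vector of ones. Absolute values and powers of vectors and matrices are taken componentwise. For $z>0$, the least and greatest components are $z_{\min}$ and $z_{\max}$, and $\kappa(z):=z_{\max}/z_{\min}$. Two sets of data are *within distance* $\delta$ if each entry of one is the corresponding entry of the other times a factor in $[e^{-\delta},e^{\delta}]$. For $x,x'\ge0$ in $R^n$ we put

$$\operatorname{rms}(x,x'):=\Big(\frac1n\sum_{j=1}^n\ln^2\frac{x_j'}{x_j}\Big)^{1/2},$$

where a term is zero if both components vanish and infinite if only one does. An *operation* is an exact real arithmetic operation, comparison, exponential or logarithm, or an access to memory. All constants implied by $O(\cdot)$ are absolute.

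## 2. A regularizing function for homogeneous inequalities

We consider here the system $Pz\le Qz$, $z>0$, where $P$ and $Q$ are nonnegative matrices without zero rows and with columns indexed by $0,\dots,n$. We assume throughout the section that for each $j$ there is a row $i$ in which $P_i$ and $Q_i$ are both positive multiples of the $j$th unit vector.

Let $v_j$ be at least the total number of nonzeros of $P$ and $Q$ in column $j$, and put $V:=\sum_jv_j$. For $k\ge2$ and $\alpha:=1-1/k$ define

$$t_i(z):=\frac{(P_iz)^{k+1}}{(Q_iz^\alpha)^k},\qquad h(z):=\sum_it_i(z),\qquad f(z):=h(z)-\sum_jv_j\ln z_j. \tag{2.1}$$

The function $h$ is homogeneous of degree two. At a point $z>0$ put

$$p_{ij}:=\frac{P_{ij}z_j}{P_iz},\qquad q_{ij}:=\frac{Q_{ij}z_j^\alpha}{Q_iz^\alpha},\qquad D_j^+:=\sum_it_ip_{ij},\qquad D_j^-:=\sum_it_iq_{ij}.$$

The rows $p_i$ and $q_i$ are probability vectors, so $\sum_jD_j^+=\sum_jD_j^-=h$. Differentiation gives

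$$g_j:=\frac{\partial f}{\partial\ln z_j}=(k+1)D_j^+-(k-1)D_j^--v_j,\qquad \sum_jg_j=2h-V. \tag{2.2}$$

We begin with a global form of strong convexity.

**2.1 Lemma** Let $z,z'>0$ and $r_j:=z_j'/z_j$. With $g$ and $D^-$ evaluated at $z$,

$$h(z')-h(z)\ge\sum_j\Big[(g_j+v_j)(r_j-1)+D_j^-(\sqrt{r_j}-1)^2\Big], \tag{2.3}$$

$$f(z')-f(z)\ge\sum_j\Big[g_j(r_j-1)+(D_j^-+v_j)(\sqrt{r_j}-1)^2\Big]. \tag{2.4}$$

**Proof** By Bernoulli's inequality,

$$\frac{t_i(z')}{t_i(z)}=\frac{(p_ir)^{k+1}}{(q_ir^\alpha)^k}\ge(k+1)\,p_ir-k\,q_ir^\alpha .$$

Multiplying by $t_i(z)$ and summing, we get

$$h(z')-h(z)\ge\sum_j\big[(k+1)D_j^+(r_j-1)-kD_j^-(r_j^\alpha-1)\big].$$

The $j$th term equals $(g_j+v_j)(r_j-1)+D_j^-[(k-1)r_j+1-kr_j^\alpha]$. The arithmetic-geometric mean inequality gives $kr_j^\alpha\le(k-2)r_j+2\sqrt{r_j}$, and (2.3) follows. For (2.4) use in addition $r-1-\ln r\ge(\sqrt r-1)^2$. □

**2.2 Theorem** The function $f$ has exactly one stationary point $\hat z>0$, which is its minimizer. Moreover $h(\hat z)=V/2$ and

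$$\hat z_j\ge\frac{v_jz_j}{\sqrt{2Vh(z)}}\qquad\text{for every } z>0 \text{ and every } j. \tag{2.5}$$

**Proof** By the assumption on the rows, $h(z)$ is at least a positive multiple of $\|z\|_2^2$. Hence $f$ tends to infinity at infinity and at the boundary of the orthant, and it has a minimizer. By (2.4) any stationary point is the unique minimizer, and (2.2) gives $h(\hat z)=V/2$.

Apply (2.3) at $\hat z$ with second point $\lambda z$. This gives $\lambda\sum_jv_jz_j/\hat z_j\le\lambda^2h(z)+V/2$. The choice $\lambda^2=V/(2h(z))$ yields (2.5). □

**2.3 Theorem** Let $P$ and $Q$ depend smoothly on a real parameter $\tau$, with fixed zero patterns and fixed $v$ and $k$. Suppose that the logarithm of every nonzero entry has derivative at most $\delta$ in absolute value. Then $\hat z$ is a smooth function of $\tau$, and the numbers

$$y_j:=\frac{d\ln\hat z_j}{d\tau},\qquad \ell_i:=(k+1)p_iy-(k-1)q_iy$$

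satisfy

$$\sum_jv_jy_j^2+\frac12\sum_it_i\ell_i^2\le16k^2\delta^2V. \tag{2.6}$$

**Proof** All quantities are evaluated at $\hat z$. We write $\operatorname{Var}_p$ and $\operatorname{Cov}_p$ for variance and covariance under a probability vector $p$.

Let $y$ first be an arbitrary vector, with $\ell_i$ defined from it as above. The second derivative of $f$ in the variables $\ln z_j$ along $y$ is

$$H:=\sum_it_i\big[\ell_i^2+(k+1)\operatorname{Var}_{p_i}y-(k-1)\alpha\operatorname{Var}_{q_i}y\big]. \tag{2.7}$$

Multiplying the equations $g_j=0$ by $y_j^2$ and adding them gives

$$\sum_it_i\big[(k+1)p_iy^2-(k-1)q_iy^2\big]=\sum_jv_jy_j^2 .$$

We also have the identity

$$(k+1)(p_iy)^2-(k-1)(q_iy)^2=\tfrac12\ell_i^2-\tfrac12(k^2-1)(p_iy-q_iy)^2 .$$

Since $(k-1)(1-\alpha)=\alpha$, these two relations turn (2.7) into

$$H=\sum_jv_jy_j^2+\sum_it_i\Big[\tfrac12\ell_i^2+\tfrac12(k^2-1)(p_iy-q_iy)^2+\alpha\operatorname{Var}_{q_i}y\Big]. \tag{2.8}$$

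The Hessian is therefore positive definite, and $\hat z(\tau)$ is smooth by the implicit function theorem and Theorem 2.2. From (2.8), and then from (2.7), we obtain

$$\sum_it_i\ell_i^2\le2H,\qquad \sum_it_i\operatorname{Var}_{q_i}y\le\frac H\alpha,\qquad (k+1)\sum_it_i\operatorname{Var}_{p_i}y\le kH. \tag{2.9}$$

Now let $y$ be as in the statement. Let $\pi_{ij}$ and $\chi_{ij}$ be the logarithmic derivatives of $P_{ij}$ and $Q_{ij}$, taken as zero for zero entries. Differentiate $g_j=0$ with respect to $\tau$, multiply by $y_j$ and sum. The result is

$$H=-\sum_it_i\Big[\ell_i\big((k+1)p_i\pi_i-k\,q_i\chi_i\big)+(k+1)\operatorname{Cov}_{p_i}(y,\pi_i)-(k-1)\operatorname{Cov}_{q_i}(y,\chi_i)\Big].$$

By the Cauchy-Schwarz inequality, (2.9) and $\sum_it_i=V/2$,

$$H\le\delta\sqrt{VH/2}\,\Big[\sqrt2(2k+1)+\sqrt{k(k+1)}+\sqrt{k(k-1)}\Big]\le4k\delta\sqrt{VH}.$$

Thus $H\le16k^2\delta^2V$, and (2.6) follows from (2.8). □

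We minimize $f$ by changing one variable at a time. With each nonzero $P_{ij}$ we associate the *flow* $(k+1)t_ip_{ij}$, and with each nonzero $Q_{ij}$ the flow $(k-1)t_iq_{ij}$. Both $g_j$ and the *load*

$$d_j:=v_j+D_j^++D_j^-$$

are affine functions of the flows in column $j$, with coefficients at most one in absolute value. The algorithm stores a *posted value* for each flow, and to *post* a flow is to set this value to the true one. Let $\tilde g_j$ and $\tilde d_j$ be computed from the posted values.

**2.4 RELAX($z,k,\theta$) Algorithm** Given $z>0$ and $0<\theta\le1/32$, post all flows. While some $j$ has $|\tilde g_j|>4\theta\tilde d_j$, take any such $j$ and perform the following step:

(a) Multiply $z_j$ by $\exp(-\gamma\operatorname{sign}\tilde g_j)$, where $\gamma:=\theta/(4(k+1)^2)$.

(b) Post the flows of column $j$, and every other flow that differs from its posted value by more than $\theta$.

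**2.5 RELAX Convergence Theorem** Let $\Delta$ be the initial value of $f(z)-f(\hat z)$. Algorithm 2.4 can be implemented so that it stops after

$$O\big((V+k^2\Delta/\theta^2)\ln(n+1)\big)$$

operations, with storage proportional to the number of nonzeros of $P$ and $Q$. Its final point satisfies

$$f(z)-f(\hat z)\le1152\,\theta^2V,\qquad \big|\sqrt{\hat z_j/z_j}-1\big|\le68\,\theta\sqrt V\quad\text{for all } j. \tag{2.10}$$

**Proof** Column $j$ has at most $v_j\le d_j$ flows. Hence between steps

$$|\tilde g_j-g_j|\le\theta d_j,\qquad|\tilde d_j-d_j|\le\theta d_j .$$

It follows that a chosen $j$ has $|g_j|\ge2\theta d_j$ with $g_j$ of the same sign as $\tilde g_j$. It also follows that $|g_j|\le6\theta d_j$ for all $j$ at termination.

*Effect of one step.* Let a prime denote differentiation with respect to $\ln z_j$. Then

$$|t_i'|\le(k+1)t_i(p_{ij}+q_{ij}),\qquad\sum_l|p_{il}'|\le2p_{ij},\qquad\sum_l|q_{il}'|\le2q_{ij}.$$

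Consequently the absolute derivatives of *all* the flows, in all columns, sum to at most $2(k+1)^2d_j$.

The logarithmic derivatives of the nonzero terms $t_ip_{ij}$ and $t_iq_{ij}$ are at most $k+2$ in absolute value, so $d_j$ at most doubles during the step. From now on let $d_j$ denote its value before the step. The total variation of all flows during the step is then at most $4(k+1)^2\gamma d_j=\theta d_j$. In particular $g_j$ moves by at most $\theta d_j$, and $f$ decreases by at least $\gamma\theta d_j$. Summing over steps,

$$\sum_{\text{steps}}d_j\le4(k+1)^2\Delta/\theta^2 . \tag{2.11}$$

*Work.* A step posts at most $d_j$ flows in its own column. Any other flow is posted only after it has moved by more than $\theta$ since it was last posted. By the bound on total variation, there are at most $\sum_{\text{steps}}d_j$ such postings in the whole run.

It remains to find these flows without scanning rows. The flow of $P_{il}$ is the product of $P_{il}z_l$ and the row factor $(k+1)t_i/P_iz$. It is within $\theta$ of its posted value exactly when the row factor lies in a certain interval. This interval needs to be recomputed only when the flow is posted. For each row of $P$, keep the left endpoints in a maximum heap and the right endpoints in a minimum heap. Treat $Q$ in the same way, with $Q_{il}z_l^\alpha$ and the row factor $(k-1)t_i/Q_iz^\alpha$.

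After a step on $j$, update $P_iz$, $Q_iz^\alpha$ and the row factors in the at most $v_j$ rows that meet column $j$. Post column $j$, and read the remaining flows to be posted from the tops of the heaps of these rows. No other row has changed. Each posting costs $O(\ln(n+1))$ operations, including the updates of $\tilde g$, $\tilde d$ and a linked list of eligible columns. Initialization costs $O(V\ln(n+1))$. The operation count now follows from (2.11).

*The final point.* Put $w_j:=D_j^-+v_j$ and $\beta:=12\theta<1/2$. The inequality $g_j\le d_j$ gives $D_j^+\le w_j$. Hence $d_j\le2w_j$ and $|g_j|\le\beta w_j$. By (2.2) we have $2h-V\le\beta(h+V)$, so $h\le V$ and $\sum_jw_j\le2V$.

Let $s_j:=\sqrt{\hat z_j/z_j}-1$. Then (2.4) gives

$$f(\hat z)-f(z)\ge\sum_jw_j\big(\tfrac12s_j^2-2\beta|s_j|\big)\ge\tfrac14\sum_jw_js_j^2-8\beta^2V .$$

The left side is nonpositive and $w_j\ge1$, so both parts of (2.10) follow. □

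## 3. Stable normal solutions of possibly inconsistent linear inequalities

We return to (1.1). Choose a relative tolerance $\varepsilon$, a tolerance $\zeta$ for the norm, and an absolute tolerance $\sigma$, with

$$0<\varepsilon,\zeta\le1,\qquad0<\sigma\le\frac{\varepsilon\zeta}{12N},\qquad L:=\ln\frac1\sigma . \tag{3.1}$$

Condition (3.1) is assumed throughout this section. We say that data or points are *in range* if all their entries are at most $1/\sigma$ in absolute value. Any given data and point are brought into range by decreasing $\sigma$.

Write $z=(z_0,\xi)$ with $\xi=(z_1,\dots,z_n)$. Define $P$ and $Q$ by listing the pairs $(P_iz,\,Q_iz)$:

(I) $\sigma^9\big(A_i^+\xi+b_i^-z_0,\ \ A_i^-\xi+(b_i^++\sigma)z_0\big)$ for $i=1,\dots,m$, omitting a pair whose first member is identically zero.

(II) $\sigma^9(\sigma^3z_j,\,z_0)$ and $\sigma^9(\sigma^3z_0,\,z_j)$ for $j=1,\dots,n$, and the pair $\sigma^9(z_0,\,z_0)$.

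(III) $(z_j,\,z_j)$ for $j=1,\dots,n$.

The rows (I) express the system, the rows (II) limit the spread of $z$, and the rows (III) contribute $\|\xi\|_2^2$ to $h$. If $\nu_j$ is the number of nonzeros in column $j$ of $A$, take

$$v_j:=\nu_j+4+\frac{2N}n\quad(j=1,\dots,n),\qquad v_0:=\frac1\zeta\sum_{j=1}^nv_j .$$

Column $0$ has at most $2m+2n+2\le v_0$ nonzeros, and column $j\ge1$ has at most $\nu_j+4$. So the assumptions of Section 2 hold. Also

$$V=(1+\zeta)v_0\le12N/\zeta\le1/\sigma . \tag{3.2}$$

Let $h_k$, $f_k$ and $\hat z^k$ denote the functions and the minimizer for the exponent $k$. Let $K$ be the least power of two with $K\ge21L/\varepsilon$, so that $K\le42L/\varepsilon$. We call

$$\hat x:=(\hat z^K_1,\dots,\hat z^K_n)/\hat z^K_0 \tag{3.3}$$

the *stable normal solution* of (1.1). It is defined for all $A$ and $b$. Finally, put $\rho(z):=\max_iP_iz/Q_iz$, and note that $\rho\ge1$.

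**3.1 Lemma** Let the data be in range. For all $k\ge2$ and $z>0$,

$$\sigma^{10}\rho(z)^{k+1}z_{\min}^2\le h_k(z)\le\sigma^{-1}\rho(z)^{k+1}z_{\max}^2, \tag{3.4}$$

$$(k+1)\ln\frac{\rho(\hat z^k)}{\rho(z)}\le13L+2\ln\kappa(z), \tag{3.5}$$

$$\kappa(\hat z^k)\le\sigma^{-22}. \tag{3.6}$$

**Proof** We can write

$$t_i=\Big(\frac{P_iz}{Q_iz}\Big)^{k+1}(Q_iz)\,(q_iz^{1/k})^k . \tag{3.7}$$

The product of the last two factors lies between $(Q_i\mathbf 1)z_{\min}^2$ and $(Q_i\mathbf 1)z_{\max}^2$. The rows (I) and (II) have $\sigma^{10}\le Q_i\mathbf 1\le\sigma^7$, the rows (III) have $Q_i\mathbf 1=1$, and there are at most $1/\sigma$ rows. This gives (3.4).

By (3.4), Theorem 2.2 and (3.2),

$$\sigma^{10}\rho(\hat z^k)^{k+1}\le\frac{V}{2(\hat z^k_{\min})^2}\le\frac{V^2h_k(z)}{z_{\min}^2}\le\sigma^{-3}\rho(z)^{k+1}\kappa(z)^2,$$

which is (3.5). Since $\rho(\mathbf 1)\le\sigma^{-3}$, taking $z=\mathbf 1$ gives $\rho(\hat z^k)\le\sigma^{-8}$. The rows (II) then place every $\hat z^k_j/\hat z^k_0$ in $[\sigma^{11},\sigma^{-11}]$, which proves (3.6). □

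**3.2 Theorem** Let the data be in range, and let $x\ge0$ be any point in range. Then

(a) $E_\sigma(\hat x)\le E_0(x)+\varepsilon$.

(b) If $E_0(x)\le\varepsilon/50$, and in particular if $x$ solves (1.1), then $\|\hat x\|_2\le(1+\zeta)\|x\|_2+\sigma$.

**Proof** We may assume that $s:=E_0(x)$ is finite. Put $z_0:=1$ and $z_j:=\max\{x_j,\sigma^3\}$. Replacing $x$ by $\xi$ increases $A_i^+x$ by at most $n\sigma^2\le\sigma$ and does not decrease $A_i^-x$. The ratios of the rows (II) and (III) are at most one. Hence $\rho(z)\le e^s$ and $\kappa(z)\le\sigma^{-4}$.

(a) By (3.5),

$$E_\sigma(\hat x)\le\ln\rho(\hat z^K)\le s+\frac{21L}{K+1}\le s+\varepsilon .$$

(b) Here $(K+1)s\le L$. Applying (3.7) to the rows (I) and (II), with $z_{\max}\le1/\sigma$, we find

$$h_K(z)\le\|x\|_2^2+n\sigma^6+\sigma^4e^{(K+1)s}\le\|x\|_2^2+2\sigma^3\le(\|x\|_2+\sigma/2)^2 .$$

The rows (III) and $h_K(\hat z^K)=V/2$ give the first inequality below, and (2.5) with $j=0$ gives the second:

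$$\|\hat x\|_2\le\frac{\sqrt{V/2}}{\hat z^K_0}\le\frac V{v_0}\sqrt{h_K(z)}\le(1+\zeta)\|x\|_2+\sigma. \qquad\square \tag{3.8}$$

In particular, $E_\sigma(\hat x)>\varepsilon$ shows that (1.1) has no solution in range. Part (a) of the next theorem requires nothing of the system, not even that its data be in range.

**3.3 Theorem** Let $(A,b)$ and $(A',b')$ be within distance $\delta$, and let $\hat x$ and $\hat x'$ be their stable normal solutions for the same tolerances.

(a) We have

$$\operatorname{rms}(\hat x,\hat x')\le\frac{700\,L}{\varepsilon\sqrt\zeta}\,\delta .$$

(b) If both sets of data are in range, $\delta\le\varepsilon/100$, and (1.1) has a solution $x$ in range, then

$$\|\hat x-\hat x'\|_2\le\frac{840\,L}{\varepsilon}\,\delta\,(\|x\|_2+\sigma).$$

**Proof** Join each nonzero coefficient $a$ to its counterpart $a'$ by the path $a(a'/a)^\tau$, $0\le\tau\le1$. The zero patterns of $P$ and $Q$, the weights $v$ and the exponent $K$ stay fixed, and Theorem 2.3 applies. We have $d\ln\hat x_j/d\tau=y_j-y_0$.

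(a) From (2.6), (3.2) and $v_j\ge2N/n$ we get

$$\Big(\frac1n\sum_{j=1}^ny_j^2\Big)^{1/2}\le4K\delta\sqrt{6/\zeta},\qquad|y_0|\le4\sqrt2\,K\delta .$$

The sum of these bounds is at most $16K\delta/\sqrt\zeta$. Integrate over $\tau$ and use $K\le42L/\varepsilon$.

(b) The row (III) for $j$ has $t_i=(\hat z^K_j)^2$ and $\ell_i=2y_j$. Hence (2.6) gives $\sum_{j\ge1}(\hat z^K_jy_j)^2\le8K^2\delta^2V$. Together with the bound on $y_0$ this yields

$$\Big\|\frac{d\hat x}{d\tau}\Big\|_2\le(4+4\sqrt2)K\delta\,\frac{\sqrt{V/2}}{\hat z_0^K}.$$

Along the path the data remain in range and $E_0(x)\le2\delta\le\varepsilon/50$. By (3.8) the last quotient is therefore at most $2\|x\|_2+\sigma$. Integration completes the proof. □

To compute $\hat x$ we double the exponent repeatedly, so that each minimization starts near its goal.

**3.4 LIRELAX($A,b$) Algorithm** Choose an accuracy $\eta\in(0,1)$ and put $\eta_0:=\min\{\eta/2,1/K\}$. Start with $z=\mathbf 1$. For $k=2,4,8,\dots,K$:

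(a) Multiply $z$ by the positive scalar that makes $h_k(z)=V/2$.

(b) Run RELAX($z,k,\theta$) for $\theta=2^{-5},2^{-6},\dots$, each run starting from the result of the last, until a run with $\theta\le\eta_0/(300\sqrt V)$ has been completed.

Return $\tilde x:=(z_1,\dots,z_n)/z_0$.

**3.5 LIRELAX($A,b$) Convergence Theorem** Let the data be in range. Whether or not (1.1) is consistent, Algorithm 3.4 returns $\tilde x$ with $|\ln(\tilde x_j/\hat x_j)|\le\eta$ for every $j$. It stores $O(N)$ numbers and performs

$$O\Big(\frac{N L^2\,(L+\ln(1/\eta))\ln(n+1)}{\zeta\,\varepsilon^2}\Big)$$

operations. For $\eta\ge\sigma$ this is $O(N\zeta^{-1}\varepsilon^{-2}L^4)$.

**Proof** By (2.10), stage $k$ ends with $|\ln(z_j/\hat z_j^k)|\le\eta_0$ for all $j$. For $k=K$ this gives the stated accuracy.

We claim that $f_k(z)-f_k(\hat z^k)=O(VL)$ after step (a) of every stage. If $z$ is the point before scaling, the value of $f_k$ after scaling is

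$$F_k(z):=\frac V2+\frac V2\ln\frac{2h_k(z)}V-\sum_jv_j\ln z_j .$$

Also $F_k(\hat z^k)=f_k(\hat z^k)$. By (3.4),

$$F_k(z)-F_k(\hat z^k)\le\frac V2\Big[(k+1)\ln\frac{\rho(z)}{\rho(\hat z^k)}+11L+2\ln\kappa(z)+2\ln\kappa(\hat z^k)\Big].$$

By (3.6) and the accuracy of the preceding stage, both $\ln\kappa$ terms are $O(L)$. For $k=2$ we have $z=\mathbf 1$, and the first term in the bracket is at most $9L$. For $k\ge4$ we have $\ln\rho(z)\le\ln\rho(\hat z^{k/2})+2/K$. Moreover (3.5), with exponent $k/2$ and comparison point $\hat z^k$, gives

$$(k/2+1)\ln\frac{\rho(\hat z^{k/2})}{\rho(\hat z^k)}\le57L .$$

The first term is then at most $114L+3$, which proves the claim.

By Theorem 2.5 the first run of stage $k$ costs $O(k^2VL\ln(n+1))$. By (2.10) every later run starts with $\Delta=O(\theta^2V)$, and so costs $O(k^2V\ln(n+1))$. There are $O(\ln(V/\eta_0))=O(L+\ln(1/\eta))$ runs in a stage. The sum of $k^2$ over the stages is $O(L^2/\varepsilon^2)$, and $V\le12N/\zeta$. □

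The computed point inherits Theorems 3.2 and 3.3 up to the accuracy $\eta$. For instance $E_\sigma(\tilde x)\le E_\sigma(\hat x)+2\eta$, and the bound of Theorem 3.3(a) increases by at most $2\eta$. We can also recover the exact normal solution from inexact data, in Tikhonov's sense.

**3.6 Corollary** Let (1.1) be consistent with normal solution $\bar x$. Take a sequence of tolerances satisfying (3.1) with $\varepsilon\to0$ and $\zeta\to0$. For each of them take any data within distance $\varepsilon/100$ of $(A,b)$. Then the corresponding stable normal solutions converge to $\bar x$.

**Proof** Eventually the data and $\bar x$ are in range, and $E_0(\bar x)\le\varepsilon/50$ for the perturbed system. By Theorem 3.2(b) the sequence is bounded and its accumulation points have norm at most $\|\bar x\|_2$. By Theorem 3.2(a) and (1.3) they solve (1.1). Hence they all equal $\bar x$. □

## 4. Stable normal solutions of possibly unsolvable linear programs

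Consider the linear program

$$\text{maximize } cx\quad\text{subject to}\quad Ax\le b,\ x\ge0 . \tag{4.1}$$

Following [14, Section 4], we pass to its optimality conditions

$$Ax\le b,\qquad-A^Tu\le-c,\qquad bu-cx\le0,\qquad(x,u)\ge0 . \tag{4.2}$$

This is a system of the form (1.1) and of size at most $4N$. Let $(\hat x,\hat u)$ be its stable normal solution.

**4.1 Theorem** Let $0<\varepsilon,\zeta\le1$ and $0<\sigma\le\varepsilon\zeta/(48N)$, and let $A$, $b$ and $c$ be in range.

(a) If (4.1) has an optimal primal-dual pair $(\bar x,\bar u)$ in range, then

$$\begin{aligned}
A\hat x-b&\le\tfrac\varepsilon2(|A|\hat x+|b|)+2\sigma\mathbf 1,\\
c-A^T\hat u&\le\tfrac\varepsilon2(|A|^T\hat u+|c|)+2\sigma\mathbf 1,\\
b\hat u-c\hat x&\le\tfrac\varepsilon2(|b|\hat u+|c|\hat x)+2\sigma,\\
\|(\hat x,\hat u)\|_2&\le(1+\zeta)\|(\bar x,\bar u)\|_2+\sigma .
\end{aligned}$$

(b) Whether or not (4.1) is solvable, the error $E_\sigma(\hat x,\hat u)$ in (4.2) exceeds by at most $\varepsilon$ the error $E_0(x,u)$ of any nonnegative pair in range.

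(c) A change of $(A,b,c)$ within distance $\delta$ moves $(\hat x,\hat u)$ by at most $700L\delta/(\varepsilon\sqrt\zeta)$ in the rms distance.

(d) Every component of $(\hat x,\hat u)$ is computed within a factor $e^{\pm\sigma}$ in a total of $O(N\zeta^{-1}\varepsilon^{-2}L^4)$ operations.

**Proof** Apply Theorems 3.2, 3.3 and 3.5 to (4.2), and use (1.3) for part (a). □

In case (a), multiplying the second inequality by $\bar x$ and using the third bounds the loss in the objective:

$$c\bar x-c\hat x\le\tfrac\varepsilon2\big(\hat u|A|\bar x+|b|\hat u+|c|\bar x+|c|\hat x\big)+2\sigma(1+\|\bar x\|_1).$$

## 5. Limits to stability

Consider the following system $S(a,a')$ in four nonnegative variables:

$$x_1\le ax_2,\quad x_2\le ax_1,\quad x_3\le a'x_4,\quad x_4\le a'x_3,\quad x_1+x_3\ge1,\quad x_2+x_4\ge1 .$$

The normal solution of $S(1,1)$ is $(\frac12,\frac12,\frac12,\frac12)$, while that of $S(a,1)$ is $(0,0,1,1)$ for every $0<a<1$. The same family limits the stability of every rule for choosing an approximate solution, however much work the rule performs.

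**5.1 Theorem** Let $n$ be a multiple of four. Consider a rule that assigns a point $x\ge0$ to each system (1.1) in $n$ variables having coefficients in $[-1,1]$ and a solution in $[0,1]^n$. Suppose that $\operatorname{rms}(x,x')\le M\delta$ whenever two such systems are within distance $\delta$.

(a) If the rule always achieves $E_\sigma(x)\le\varepsilon$, where $\varepsilon\le1$ and $0<\sigma\le(\varepsilon/18)^2$, then $M\ge L/(4\varepsilon)$.

(b) If the rule always achieves $Ax\le b+\sigma\mathbf 1$, where $0<\sigma\le1/10$, then $M\ge1/(10\sigma)$.

**Proof** We compare $S(e^{-\delta},1)$ and $S(1,e^{-\delta})$, taking $n/4$ disjoint copies of each. They are within distance $\delta$ and have the solutions $(0,0,1,1)$ and $(1,1,0,0)$ respectively. In any one copy of the first system put $\mu:=\max\{x_1,x_2\}$.

(a) Take $\delta=2\varepsilon$. The first two inequalities give $\mu\le e^{-\varepsilon}\mu+e^\varepsilon\sigma$, so $\mu\le6\sigma/\varepsilon$. The last two give

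$$x_3,x_4\ge e^{-\varepsilon}-\sigma-\mu\ge e^{-1}-\tfrac7{324}>\tfrac13 .$$

In the second system the two pairs of variables exchange roles. Every component therefore changes by a factor of at least $\varepsilon/(18\sigma)\ge\sigma^{-1/2}$. Hence $2\varepsilon M\ge L/2$.

(b) Take $\delta=10\sigma$. Now $\mu\le\sigma/(1-e^{-\delta})\le1/5$ and $x_3,x_4\ge7/10$. Every component changes by a factor greater than $e$, so $10\sigma M\ge1$. □

For fixed $\zeta$, and tolerances satisfying (3.1) and $\sigma\le(\varepsilon/18)^2$, Theorems 3.2, 3.3(a) and 5.1(a) show that the best stability constant has order exactly $\varepsilon^{-1}\ln(1/\sigma)$. Part (b) shows that the relative tolerance is what makes the dependence on $\sigma$ logarithmic.

Some limitations should be noted. The work is nearly linear when $1/\varepsilon$, $1/\zeta$ and $L$ are polylogarithmic in $N$, and solutions of exponential size require a correspondingly large $L$. Free variables must be split, and the error then refers to the split system. For the largest change in a single component, Theorem 3.3(a) loses a factor $\sqrt n$, and we do not know whether some such loss is necessary. Finally, we have not analyzed rounding errors, optimized the constants or carried out computational tests.
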